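# Delay Lower Bounds for Max-Weight Scheduling with Switching Overhead under Arbitrary Switching Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the delay guarantee of Biased Max-Weight scheduling can be extended when the server works on several queues at once, under general scheduling constraints, and loses $T_s$ slots at each change of schedule. Like earlier frame-based and hysteresis policies, Biased Max-Weight always switches to a schedule of maximum weight, and its design lies in the choice of switching times. We show that no choice of switching times makes this approach efficient in all systems.

For every small $\epsilon$, we construct a system with $O(\log(1/\epsilon))$ queues, unit service rates, Bernoulli arrivals and load $1-\epsilon$. Round robin has mean backlog $O(T_s\epsilon^{-1}\log(1/\epsilon))$ in this system. Every policy that switches only to maximum-weight schedules has mean backlog $\Omega(T_s/\epsilon^2)$, even if it knows all future arrivals. The bound extends to fixed per-queue power-law weights and, under suitable renewal arrivals, to head-of-line waiting times.

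For ordinary queue-length weights, unit service rates and Bernoulli arrivals, we also determine the worst case over systems with at most $N$ queues. For large $N$ and small $\epsilon$, the best switching rule has worst-case backlog $(T_s/\epsilon)\min\{1/\epsilon,N^{N/2}\}$, up to a factor $e^{O(N)}$.

## 1 Introduction

Many servers stop working while they change their configuration. A directional antenna must be steered, an optical circuit must be set up, and an intersection must be cleared before the next green phase. If each change costs $T_s$ slots and the load is $1-\epsilon$, a stable server must keep a schedule for at least about $T_s/\epsilon$ slots on average. A scheduler therefore has two decisions to make: when to switch, and which schedule to switch to.

Without overhead, the Max-Weight policy of Tassiulas and Ephremides [13] settles the second decision by serving the feasible set of queues with the largest total backlog. The usual quadratic drift argument bounds its mean backlog by $O(N^2/\epsilon)$ for $N$ unit-rate queues with Bernoulli arrivals, whatever the scheduling constraints. Eryilmaz and Srikant [6] obtain asymptotically tight bounds of order $1/\epsilon$.

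With overhead, Armony and Bambos [2] achieve maximal throughput by batching. Much of the later work keeps the Max-Weight choice of schedule and concentrates on the switching times. Celik *et al.* [3] hold each schedule for a frame whose length grows with the backlog. Chan *et al.* [4] and Wang and Javidi [14] use hysteresis, and Wang *et al.* [15] analyze it for input-queued switches in heavy traffic.

Hsieh, Hou and Liu [8] propose the Biased Max-Weight (BMW) policies. These switch when another schedule beats the current one by a relative margin, called the bias, which decays as the power $-\alpha$ of the backlog. When one queue is served at a time, they bound the $(1-\alpha)$-th moment of the backlog by $O(1/\epsilon)$. As $\alpha\downarrow0$, this approaches their lower bound $\Omega(1/\epsilon)$. For simultaneous service they prove throughput-optimality and report good simulated delay with $\alpha=0.001$. This raises the question of whether some choice of bias, or some better switching rule, gives a bound such as $\mathrm{poly}(N)\,T_s/\epsilon$ in every system.

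In this paper, we show that the answer is no. Our lower bounds apply to every policy that switches only to maximum-weight schedules, with no restriction on its switching times. For unit service rates, Bernoulli arrivals, small $\epsilon$ and large $N$, we prove the following.

- With $O(\log(1/\epsilon))$ queues, all these policies can be forced to have backlog $\Omega(T_s/\epsilon^2)$, while round robin achieves $O(T_s\epsilon^{-1}\log(1/\epsilon))$. Fixed power-law weights do not help (Theorem 1).
- With queue-length weights and at most $N$ queues, the worst-case backlog under the best switching rule is $(T_s/\epsilon)\min\{1/\epsilon,N^{N/2}\}$, up to a factor $e^{O(N)}$. BMW with a constant bias chosen from $N$ and $\epsilon$ attains this value (Theorems 2 and 3).
- In the first example, BMW with exponent $\alpha$ has backlog at least $\epsilon^{-1/\alpha+o(1)}$. The choice $\alpha\downarrow0$ can therefore be arbitrarily bad under simultaneous service (Theorem 4).

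The first result also holds for waiting-time weights under suitable renewal arrivals (Theorem 5), so it covers both policies of [8]. None of this conflicts with the delay theorems of [8], which concern one queue at a time. Our examples use the general schedule sets allowed in that paper, and they are not defined by pairwise conflicts.

Poor behavior of Max-Weight is known in other models. For instance, Lim *et al.* [10] obtain exponentially large queues under adversarial traffic and channels. We know of no earlier result that separates all switching rules from the optimum in a stochastic single-hop system. The main new ingredient is a potential function on the Fano plane. The factor $N^{N/2}$ comes from the ill-conditioned sign matrices of Alon and Vu [1], which extend a construction of Håstad [7]. The matching upper bound uses a convex function whose gradient is parallel to every nearby hyperplane of a given arrangement. That idea goes back to the work of Dupuis and Ishii [5] on the Skorokhod problem, and we need a version with sharp dependence on the dimension. Sharifnassab *et al.* [12] prove a related insensitivity of Max-Weight to fluctuations in the arrivals.

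Sections 2 and 3 give the model and the class of policies. Section 4 constructs the examples, and Section 5 proves the lower bound. Section 6 finds the sharp dependence on $N$ and draws consequences for the choice of bias. Section 7 treats waiting times, and Section 8 concludes.

## 2 Notation and System Models

### 2.1 Network Model

We use the slotted model of [8]. One server works on $N$ queues. A feasible schedule is a set of queues that can be served together, written as a vector in $\{0,1\}^N$. Subsets of feasible schedules are feasible, and every queue belongs to some feasible schedule. The set of maximal feasible schedules is $\mathcal I$.

The server selects schedules $\mathbf I(t_k)\in\mathcal I$ at *decision times* $0=t_0<t_1<\cdots$. The $k$-th *interval* is $[t_k,t_{k+1})$, and its length is $T_k$. For $k\ge1$, its first $T_s\ge1$ slots are spent in SWITCH mode and provide no service. The remaining slots are in ACTIVE mode and serve $\mathbf I(t_k)$. Our lower bounds also allow the server to idle voluntarily.

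### 2.2 Traffic Model

A nonempty queue completes one job in each slot in which it is served. Except in Section 7, the arrivals $A_i(t)$ are Bernoulli with means $\lambda_i$, independent across queues and slots.

### 2.3 Queue Dynamics

Let $\hat{\mathbf S}(t)\in\{0,1\}^N$ be the vector of departures in slot $t$. It is always a feasible schedule, possibly empty. The queue lengths satisfy
$$\mathbf Q(t+1)=\mathbf Q(t)-\hat{\mathbf S}(t)+\mathbf A(t),\qquad \mathbf Q(0)=\mathbf 0 .$$
We measure performance by the mean backlog
$$\overline Q=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1^T\mathbf Q(t)\big],$$
which determines the mean delay through Little's law.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. All constants implied by $O$, $\Omega$ and $\Theta$ in our results are absolute.

## 3 Preliminaries

### 3.1 Capacity Region and Max-Weight-Type Policies

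The *load* is the least value of $\sum_{\mathbf I}\beta_{\mathbf I}$ over all $\beta\ge0$ with $\sum_{\mathbf I\in\mathcal I}\beta_{\mathbf I}\mathbf I\ge\boldsymbol\lambda$. We write it as $1-\epsilon$ and call $\epsilon$ the *slack*.

**Definition 1** (*Weights*). Let $0<a\le1$. *Weights of order $a$* are continuous functions $f_1,\dots,f_N$ on $[0,\infty)$ such that each $f_i(z)/z^a$ is positive and nondecreasing for $z>0$. The *linear weights* are $f_i(z)=z$.

Such functions vanish at zero, are strictly increasing and are unbounded. Examples are $f_i(z)=k_iz^{b_i}$ with arbitrary $k_i>0$ and $b_i\ge a$.

**Definition 2** (*Max-Weight-type policy*). A policy is of *Max-Weight type* with weights $(f_i)$ if each $\mathbf I(t_k)$ maximizes $\sum_iI_if_i(Q_i(t_k))$ over $\mathcal I$.

The decision times and the tie-breaking are unrestricted. They may depend on the arrival rates and on the entire arrival sequence, including its future. The weights are fixed in time but may be tailored to the system. The Variable Frame-Based Max-Weight policy [3] and Adaptive MaxWeight [14] are examples.

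### 3.2 The Biased Max-Weight Scheduling Policy

**Q-BMW policy** [8]. Fix $F:\mathbb R_+^N\to[1,\infty)$ and define the *bias* $\theta_k=T_s/F(\mathbf Q(t_k))$. Once the current switch is complete, the server switches to a schedule of maximum linear weight at the first $t>t_k$ for which
$$(1+\theta_k)\,\mathbf I(t_k)^T\mathbf Q(t)\le\max_{\mathbf I\in\mathcal I}\mathbf I^T\mathbf Q(t).\tag{1}$$

This policy is of Max-Weight type for every $F$. The choice in [8] is $F(\mathbf Q)=\max\{1,(\mathbf 1^T\mathbf Q)^\alpha\}$ with $0<\alpha<1$. We will use the following form of [8, Lemma 3].

**Lemma 1.** *Under Q-BMW, $T_k\ge\min\{\theta_k,1\}\,\|\mathbf Q(t_k)\|/(3N)$.*

*Proof.* The maximum weight $W^*$ at time $t_k$ is at least $\|\mathbf Q(t_k)\|$. The weight of any schedule changes by at most $N$ per slot. Hence (1) at time $t_{k+1}$ gives $(1+\theta_k)(W^*-NT_k)\le W^*+NT_k$, that is, $T_k\ge\theta_kW^*/((2+\theta_k)N)$. ∎

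## 4 Systems with Nearly Efficient Decoy Schedules

### 4.1 Construction and Intuitive Description

Our systems consist of seven blocks. A block can be served efficiently by alternating between two complementary sets of queues. It also has decoy schedules, which together do almost as well.

**Definition 3** (*Block*). A *block of gain $Y\ge1$* consists of a set of queues, two complementary subsets $\mathbf p^+$ and $\mathbf p^-$, a family of subsets called *decoys*, and *prices* $w_i\ge1$ with total $H$. The following must hold.

- **(B1)** The sets $\mathbf p^+$ and $\mathbf p^-$ have price $H/2$. Every decoy has price at most $H/2-1$.
- **(B2)** Under some probability distribution on the decoys, every queue is served with probability at least $\frac12(1-1/Y)$.

The price of a set is the sum of the prices of its queues. Prices are used only in the analysis.

We need the following theorem of Alon and Vu [1]. For every $\nu$, some invertible $\nu\times\nu$ matrix with entries $\pm1$ has an entry of absolute value at least $\nu^{\nu/2}2^{-(2+o(1))\nu}$ in its inverse.

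**Lemma 2.**

*(a) For every $m\ge1$ there is a block with $2m$ queues, gain $Y=2^m-1$ and total price $2Y$.*

*(b) For every $n\ge3$ there is a block with $n$ queues, gain $Y_n$ and total price at most $2n^2Y_n$, where $\log Y_n=\frac n2\log n+O(n)$.*

*Proof.* (a) Arrange the queues in levels $1,\dots,m$. Level $i$ has two queues of price $2^{i-1}$, one in $\mathbf p^+$ and one in $\mathbf p^-$.

For each $k$ and each sign, define a decoy that serves both queues on the levels below $k$, serves neither on level $k$, and agrees with $\mathbf p^\pm$ above $k$. Its price is $Y+(2^{k-1}-1)-2^{k-1}=Y-1$.

Choose $k$ with probability $\pi_k=2^{m-k}/Y$ and choose the sign uniformly. A queue on level $i$ is served with probability
$$\sum_{k>i}\pi_k+\frac12\sum_{k<i}\pi_k=\frac12+\frac12\Big(\sum_{k>i}\pi_k-\pi_i\Big)=\frac12-\frac1{2Y}.$$

(b) Let $\mathbf G$ be an Alon–Vu matrix of order $\nu=n-2$. Let $Y$ be the largest $\ell_1$-norm of a row of $\mathbf G^{-1}$, attained in row $r$. The theorem above bounds $Y$ from below. Cramer's rule and Hadamard's inequality give $Y\le\nu^{(\nu+1)/2}$. Thus $\log Y=\frac n2\log n+O(n)$.

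Negate rows of $\mathbf G$ so that row $r$ of $\mathbf G^{-1}$, written $\mathbf y^T$, is nonnegative. Then negate columns of $\mathbf G$ so that $\mathbf v=\mathbf G^{-1}\mathbf 1$ is nonnegative. The second step leaves $\mathbf y$ unchanged, because $v_r=Y>0$. The rows $\mathbf G_k$ now satisfy
$$\mathbf G_k^T\mathbf v=1,\qquad\sum_ky_k\mathbf G_k=\mathbf e_r,\qquad\sum_ky_k=Y,\qquad\|\mathbf v\|=Y .$$
In particular $Y\ge1$.

Take $\nu$ queues with prices $\mathbf w=n\mathbf v+\mathbf 1$, and put $h=\mathbf 1^T\mathbf w$. Then $\mathbf G_k^T\mathbf w\ge n-\nu=2$ and $2\le h\le n^2Y$. These queues form $\mathbf p^+$. Two more queues, each of price $h/2$, form $\mathbf p^-$.

A decoy consists of a set $(\mathbf 1-\mathbf G_k)/2$ and one of the two extra queues. Its price is at most $h-1$, which proves (B1). Choose $k$ with probability $y_k/Y$ and the extra queue uniformly. Queue $r$ is then served with probability $\frac12-\frac1{2Y}$ and every other queue with probability $\frac12$. ∎

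Index seven blocks by the nonzero vectors $j\in\mathbb F_2^3$, the points of the Fano plane. A *line* is a set $\{j:\langle u,j\rangle=0\}$ with $u\ne0$. The eight *codewords* are the vectors $\mathbf c\in\{\pm1\}^7$ given by $c_j=(-1)^{\langle u,j\rangle}$ for $u\in\mathbb F_2^3$. We use three elementary facts:

- Any two lines meet.
- Any two codewords agree on some line.
- The codewords sum to zero.

**Definition 4** (*Fano system*). Take seven blocks, and let $H$ denote their combined price. For each codeword $\mathbf c$, the *efficient schedule* $\mathbf g^{\mathbf c}$ serves $\mathbf p^{c_j}$ in block $j$. The feasible schedules of a *Fano system* are the following sets and their subsets:

1. the eight efficient schedules;
2. each schedule obtained from an efficient one by replacing its part in one block with a decoy of that block;
3. optionally, further sets of price at most $H/2-1$.

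Every queue has arrival rate $\lambda=(1-\epsilon)/2$.

Efficient schedules have price $H/2$, and every other feasible schedule has price at most $H/2-1$. In particular, efficient schedules are maximal. Note also that $N\le H$.

Informally, a Fano system with $\epsilon H$ small and blocks of gain $Y$ is hard for three reasons.

- A stable server must use efficient schedules almost all the time.
- Because of the decoys, an efficient schedule has maximum weight only if it serves the heavier side of every block, up to a tolerance of order $\|\mathbf Q\|/Y$.
- No sequence of codewords can keep meeting this requirement with intervals much longer than the tolerance.

Since intervals must have average length about $T_s/\epsilon$ or more, the backlog must be of order at least $YT_s/\epsilon$.

### 4.2 Queue Length Bound under Round Robin

**Lemma 3.** *For $0<\epsilon\le1/2$, a Fano system has slack $\epsilon$. Round robin over the efficient schedules, with $P=\lceil2T_s/\epsilon\rceil$ active slots for each, has $\overline Q=O(NT_s/\epsilon)$.*

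*Proof.* The efficient schedules average to $\frac12\mathbf 1$, so the load is at most $1-\epsilon$. Price arrives at rate $(1-\epsilon)H/2$ and no schedule has price above $H/2$, so the load is exactly $1-\epsilon$.

Round robin offers each queue service at rate $r=P/(2(P+T_s))\ge\lambda+\epsilon/4$. Any $\tau$ consecutive slots contain at least $r\tau-4P$ service opportunities. Considering the last slot before $t$ in which queue $i$ was empty gives
$$Q_i(t)\le1+4P+\max_{s\le t}\sum_{s\le t'<t}\big(A_i(t')-r\big).\tag{2}$$
Kingman's bound [9] says that a random walk with step mean $-d<0$ and step variance $\sigma^2$ has expected maximum at most $\sigma^2/(2d)$. The last term of (2) therefore has mean at most $1/(2\epsilon)$. ∎

## 5 Queue Length Lower Bound under Max-Weight-Type Scheduling

The goal of this section is the following theorem.

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<a\le1$ and $0<\epsilon\le c_0a$. There is a system, depending only on $\epsilon$, with $N\le14\log_2(1/\epsilon)$ unit-rate queues, Bernoulli arrivals and slack $\epsilon$, such that for every $T_s\ge1$:*

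*(i) round robin has $\overline Q=O(NT_s/\epsilon)$;*

*(ii) every Max-Weight-type policy with weights of order $a$ has $\overline Q\ge c_0aT_s/\epsilon^2$.*

We begin by summarizing each block with one number. Put $\sigma_i=1$ if queue $i$ lies in the set $\mathbf p^+$ of its block, and $\sigma_i=-1$ otherwise. Extend each $f_i$ to an odd function on $\mathbb R$. For $\mathbf z\in\mathbb R^N$, the *imbalance* $x_j(\mathbf z)$ is the unique solution $x$ of
$$\sum_{i\in\text{block }j}f_i(\sigma_iz_i-x/2)=0.\tag{3}$$
It exists and is unique because the left side decreases continuously and strictly from $+\infty$ to $-\infty$.

The imbalance is nondecreasing in each $\sigma_iz_i$. Adding $b$ to all of these numbers adds $2b$ to it. Also $\mathbf x(\mathbf 0)=\mathbf 0$, and $g^{\mathbf c}_i=(1+c_j\sigma_i)/2$ in block $j$. It follows that
$$\|\mathbf x(\mathbf z)-\mathbf x(\mathbf z')\|\le2\|\mathbf z-\mathbf z'\|,\qquad\mathbf x\big(\mathbf z+\tau(\tfrac12\mathbf 1-\mathbf g^{\mathbf c})\big)=\mathbf x(\mathbf z)-\tau\mathbf c.\tag{4}$$

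**Lemma 4.** *Suppose that $\mathbf g^{\mathbf c}$ has maximum weight at $\mathbf z\ge\mathbf 0$, for weights of order $a$. If block $j$ has gain $Y$, then $c_jx_j(\mathbf z)\ge-12\|\mathbf z\|/(aY)$.*

*Proof.* Let $S_j$ and $U_j$ be the total weights of the queues in block $j$ that $\mathbf g^{\mathbf c}$ serves and does not serve. Replacing this part of the schedule with a random decoy cannot increase its weight. So (B2) gives $S_j\ge\frac12(1-1/Y)(S_j+U_j)$, or
$$U_j-S_j\le(S_j+U_j)/Y.\tag{5}$$

By symmetry assume $c_j=1$. If $aY<3$, the claim follows from $|x_j|\le2\|\mathbf z\|$. Otherwise put $\rho=(Y+1)/(Y-1)$. Then $U_j\le\rho S_j$ and
$$\rho^{1/a}\le e^{3/(aY)}\le1+6/(aY).$$
Let $b=6\|\mathbf z\|/(aY)$. A served queue has $f_i(z_i+b)\ge f_i(\rho^{1/a}z_i)\ge\rho f_i(z_i)$. An unserved queue has $f_i(-z_i+b)\ge-f_i(z_i)$. At $x=-2b$, the left side of (3) is thus at least $\rho S_j-U_j\ge0$. Hence $x_j\ge-2b$. ∎

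Section 6 needs a slightly weaker version of this property.

**Definition 5** (*Rigidity*). A Fano system is *$\gamma$-rigid* for given weights if, whenever $\mathbf g^{\mathbf c}$ has maximum weight at $\mathbf z\ge\mathbf 0$,
$$c_jx_j(\mathbf z)\ge-\|\mathbf x(\mathbf z)\|/140-\gamma\|\mathbf z\|\quad\text{for all }j.$$

We now introduce the potential. For $\mathbf x\in\mathbb R^7$, let
$$M(\mathbf x)=\max_j|x_j|,\qquad m(\mathbf x)=\min_j|x_j|,\qquad R(\mathbf x)=\max_{\text{lines }\ell}\ \min_{j\in\ell}|x_j|,$$
and define
$$\Psi=4M-2m+R .$$
This function is nonnegative and $7$-Lipschitz in the maximum norm.

**Lemma 5.** *Let $\mathbf c\in\{\pm1\}^7$ and $\tau\ge0$. Suppose that $c_jx_j\ge0$ for all $j$, and that $c_jx_j\ge\tau$ on some line $\ell_0$. Then $\Psi(\mathbf x-\tau\mathbf c)\le\Psi(\mathbf x)-\tau$.*

*Proof.* Write $M,m,R$ for the values at $\mathbf x$, and use primes for those at $\mathbf x'=\mathbf x-\tau\mathbf c$. We have $|x'_j|=\big||x_j|-\tau\big|$ and $\tau\le R\le M$. If $\tau\le m$, all three values fall by $\tau$, so $\Psi$ falls by $3\tau$.

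Otherwise let $d=\min\{M-\tau,\tau-m\}$. Then $M'=\max\{M-\tau,\tau-m\}=M-m-d$, and therefore
$$4M'-2m'\le4M-2m-2d .$$
It remains to show that $R'\le R-\tau+2d$.

If $d=\tau-m$, this holds because $|x'_j|\le|x_j|-\tau+2d$ for every $j$.

If $d=M-\tau$, then $|x'_j|\le d$ on $\ell_0$. Every line meets $\ell_0$, so $R'\le d\le R-\tau+2d$. ∎

**Lemma 6.** *Let $\mathbf c,\mathbf c'$ be codewords, let $\tau,h,h'\ge0$, and let $\mathbf x'=\mathbf x-\tau\mathbf c+\boldsymbol\xi$. Suppose that for all $j$,*
$$c_jx_j\ge-\|\mathbf x\|/140-h,\qquad c'_jx'_j\ge-\|\mathbf x'\|/140-h'.$$
*Then*
$$\Psi(\mathbf x')-\Psi(\mathbf x)\le-\tau/2+15(h+h')+22\|\boldsymbol\xi\|.$$

*Proof.* Let $M=\|\mathbf x\|$.

**Case 1:** $M>4\tau+8h$. Every $c_jx_j$ lies in $[-M/4,M]$, and $\tau<M/4$. Hence $\|\mathbf x-\tau\mathbf c\|\le M-\tau$. In passing from $\mathbf x$ to $\mathbf x-\tau\mathbf c$, the first term of $\Psi$ falls by at least $4\tau$, and the other two rise by at most $3\tau$ in total. Thus $\Psi(\mathbf x')-\Psi(\mathbf x)\le-\tau+7\|\boldsymbol\xi\|$.

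**Case 2:** $M\le4\tau+8h$. Put
$$E=\frac{M+\tau+\|\boldsymbol\xi\|}{140}+h+h'+\|\boldsymbol\xi\|,\qquad\mathbf y=\mathbf x+E\mathbf c .$$
Then $c_jy_j\ge0$ for all $j$. On a line where $\mathbf c$ and $\mathbf c'$ agree,
$$c_jy_j-\tau=c'_jx'_j-c_jξ_j+E\ge0 .$$
Lemma 5 applies to $\mathbf y$, and the Lipschitz bound gives
$$\Psi(\mathbf x')-\Psi(\mathbf x)\le-\tau+14E+7\|\boldsymbol\xi\|.$$
The assumption of this case implies $14E\le\tau/2+15(h+h'+\|\boldsymbol\xi\|)$. ∎

We apply Lemma 6 along a sample path. Let $s_0<s_1<\cdots$ be the decision times at which an efficient schedule is selected. Call $[s_l,s_{l+1})$ a *segment*. Let $\tau_l$ be its length, and let $z_l$ be the minimum of $\|\mathbf Q(t)\|$ on it.

**Lemma 7.** *Consider a Max-Weight-type policy in a Fano system that is $\gamma$-rigid for its weights. Assume $0<\gamma\le1/120$ and $\epsilon H\le2^{-30}$. Almost surely, the following holds along every sequence $T\to\infty$ on which $T^{-1}\sum_{t<T}\mathbf 1^T\mathbf Q(t)$ is bounded:*
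$$\sum_{l:\,s_{l+1}<T}\min\{8\tau_l,\,30\gamma z_l\}\ge T/8-o(T).\tag{6}$$
*Moreover,*
$$\overline Q\ge2^{-14}\,\frac{T_s}{\gamma\epsilon}.\tag{7}$$

*Proof.* We use probability only through laws of large numbers for the arrivals. These hold regardless of how the decision times are chosen.

Fix a sequence as in the statement. Since $\|\mathbf Q(t)\|$ starts at zero and changes by at most one per slot, boundedness of the average implies
$$\max_{t\le T}\|\mathbf Q(t)\|=o(T).\tag{8}$$

*Step 1: almost all service is efficient.* Call slot $t$ *clean* if $\hat{\mathbf S}(t)$ is an efficient schedule. By (8) and the law of large numbers,
$$\sum_{t<T}\big(H/2-\mathbf w^T\hat{\mathbf S}(t)\big)=\epsilon HT/2+o(T).$$
A summand is zero in a clean slot and at least one in any other slot. In SWITCH mode it equals $H/2$. Hence $[0,T)$ contains at most $\epsilon HT/2+o(T)$ unclean slots and at most $\epsilon T/T_s+o(T)$ decision times.

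In particular, $s_0$ exists. Let $s_K$ be the last of the times $s_l$ before $T$, so that $K\le\epsilon T/T_s+o(T)$. Truncate the last segment by setting $s_{K+1}=T$.

*Step 2: the accumulated error is small.* Let $\mathbf g_l$ be the schedule selected at $s_l$, with codeword $\mathbf c_l$. Define
$$\boldsymbol\eta_l=\mathbf Q(s_{l+1})-\mathbf Q(s_l)-\tau_l(\tfrac12\mathbf 1-\mathbf g_l).$$
Every clean slot of segment $l$ has $\hat{\mathbf S}(t)=\mathbf g_l$. Therefore
$$\|\boldsymbol\eta_l\|\le\Big\|\sum_{s_l\le t<s_{l+1}}(\mathbf A(t)-\boldsymbol\lambda)\Big\|+\frac{\epsilon\tau_l}2+\#\{\text{unclean slots in segment }l\}.$$

Divide time into fixed windows of length $L=2^{18}N$. The norms $\|\sum_{t\in\text{window}}(\mathbf A(t)-\boldsymbol\lambda)\|$ are i.i.d. By a second-moment bound, their mean is at most $\sqrt{NL}/2=2^{-10}L$. Each segment consists of whole windows and at most $2L$ further slots. The law of large numbers, Step 1 and $N\le H$ now give
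$$\sum_{l=0}^K\|\boldsymbol\eta_l\|\le\Big(2^{-10}+2L\epsilon+\frac\epsilon2+\frac{\epsilon H}2\Big)T+o(T)\le\frac T{512}+o(T).\tag{9}$$

*Step 3: summing the potential.* Let $\mathbf x_l=\mathbf x(\mathbf Q(s_l))$. By (4),
$$\mathbf x_{l+1}=\mathbf x_l-\tau_l\mathbf c_l+\boldsymbol\xi_l,\qquad\|\boldsymbol\xi_l\|\le2\|\boldsymbol\eta_l\| .$$
For $l<K$, rigidity lets us apply Lemma 6 with $h=h'=\gamma(z_l+\tau_l)$. The Lipschitz property also bounds the increment of $\Psi$ by $7\tau_l+7\|\boldsymbol\xi_l\|$. Since $30\gamma\le1/4$, the two bounds yield
$$\Psi(\mathbf x_{l+1})-\Psi(\mathbf x_l)\le-\tau_l/4+\min\{8\tau_l,30\gamma z_l\}+44\|\boldsymbol\eta_l\| .$$

For $l=K$, apply Lemma 6 with $\mathbf c'=\mathbf c_K$, $h=\|\mathbf x_K\|$ and $h'=\|\mathbf x_{K+1}\|$. By (4) and (8), the same inequality holds with $o(T)$ in place of the minimum.

Sum over $l$. The time $s_0$ and the value $\Psi(\mathbf x_0)$ do not depend on $T$. Since $\Psi\ge0$ and $44/512<1/8$, estimate (9) gives (6).

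*Step 4: the time average.* We have $\min\{8\tau_l,30\gamma z_l\}\le16\sqrt{\gamma\tau_lz_l}$. By (6) and the Cauchy–Schwarz inequality,
$$T/8-o(T)\le16\Big(\gamma K\sum_{t<T}\|\mathbf Q(t)\|\Big)^{1/2}.$$
Insert the bound on $K$. If the lower limit of the sample average is finite, take a sequence that attains it. Whether or not it is finite, we obtain
$$\liminf_{T\to\infty}\frac1T\sum_{t<T}\mathbf 1^T\mathbf Q(t)\ge2^{-14}\frac{T_s}{\gamma\epsilon}\quad\text{almost surely}.$$
Fatou's lemma gives (7). ∎

*Proof* (Theorem 1). Let $m$ be the largest integer with $14(2^m-1)\epsilon\le2^{-30}$. For small $c_0$ we have $m\ge1$. Form a Fano system from seven copies of the block in Lemma 2(a), with no optional schedules.

This system has $N=14m\le14\log_2(1/\epsilon)$ queues and $\epsilon H\le2^{-30}$. Its blocks have gain $Y=\Theta(1/\epsilon)$. By Lemma 4 it is $\gamma$-rigid with $\gamma=12/(aY)=\Theta(\epsilon/a)$, which is at most $1/120$ if $c_0$ is small. Lemma 3 gives (i), and (7) gives (ii). ∎

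## 6 Tight Worst-Case Queue Length Bound for Linear Weights

### 6.1 Dependence on the Number of Queues

Define
$$D(N,\epsilon,T_s)=\sup_{\text{systems}}\ \inf_{\text{policies}}\ \overline Q .$$
The supremum is over systems with at most $N$ unit-rate queues, Bernoulli arrivals, slack $\epsilon$ and overhead $T_s$. The infimum is over Max-Weight-type policies with linear weights.

**Theorem 2.** *There are absolute constants $C$, $N_0$ and $\epsilon_0>0$ such that, for $N\ge N_0$, $0<\epsilon\le\epsilon_0$ and $T_s\ge1$,*
$$C^{-N}\,\frac{T_s}\epsilon\min\Big\{\frac1\epsilon,N^{N/2}\Big\}\le D(N,\epsilon,T_s)\le C^N\,\frac{T_s}\epsilon\min\Big\{\frac1\epsilon,N^{N/2}\Big\}.$$
*The lower bound holds in a system where round robin has $\overline Q=O(NT_s/\epsilon)$.*

The upper bound is supplied by Q-BMW with a constant function $F$.

**Theorem 3.** *Consider any system with $N$ unit-rate queues, Bernoulli arrivals and slack $\epsilon>0$. Under Q-BMW with a constant bias*
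$$0<\theta\le\max\Big\{\frac\epsilon2,\ \frac16(3\sqrt N)^{-N}\Big\},$$
*we have $\overline Q\le32N^3T_s/(\theta\epsilon)$.*

*Proof.* See Appendix 1. The argument constructs a smooth Lyapunov function whose gradient makes every nearly maximum-weight schedule exactly optimal. ∎

**Remark 1.** Theorem 3 shows that the system in Theorem 1 has to grow as $\epsilon\downarrow0$. In a fixed system the order $1/\epsilon$ can be attained. Theorem 2 shows that its coefficient can be superexponential in $N$ under every switching rule.

Seven equal blocks from Lemma 2(b) would give only $N^{N/14}$. To reach the exponent $N/2$, we place almost all queues in one block and use that block to control the other six.

**Lemma 8.** *For every $n\ge3$ there is a Fano system with $N_n=n+O(\log n)$ queues and total price $H_n=O(n^3Y_n)$ that is $(12/Y_n)$-rigid for linear weights.*

*Proof.* Take one large block, labeled $1$, from Lemma 2(b). Take six small blocks from Lemma 2(a), with the least available gain $Y'\ge140n$. Together the small blocks have $O(\log n)$ queues and price $H'=12Y'=O(n)$. Multiply the prices in the large block by $H'$, which preserves (B1).

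As optional schedules, allow any decoy of the large block together with all queues of the small blocks. Such a schedule has price at most
$$\Big(\frac{H_n-H'}2-H'\Big)+H'\le\frac{H_n}2-1,$$
as required.

Suppose that $\mathbf g^{\mathbf c}$ has maximum weight at $\mathbf z\ge\mathbf 0$. Lemma 4 gives the desired inequality for the large block. Use $S_j$ and $U_j$ as in its proof. If block $j$ has $n_j$ queues, then (3) with linear weights gives $S_j-U_j=n_jc_jx_j/2$.

Comparison with the optional schedules, averaged by (B2), gives
$$S_1\ge\tfrac12(1-1/Y_n)(S_1+U_1)+\sum_{j\ne1}U_j .$$
Hence every small block satisfies
$$U_j\le\frac{S_1-U_1}2+\frac{S_1+U_1}{2Y_n}\le\frac{n\|\mathbf x\|}4+\frac{n\|\mathbf z\|}{2Y_n}.$$
If $c_jx_j\ge0$, there is nothing to prove. Otherwise $S_j<U_j$, and (5) gives $U_j-S_j\le2U_j/Y'$. Therefore
$$-c_jx_j\le\frac{4U_j}{Y'}\le\frac1{140}\Big(\|\mathbf x\|+\frac{2\|\mathbf z\|}{Y_n}\Big).\qquad∎$$

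*Proof* (Theorem 2). The upper bound follows from Theorem 3 with the largest permitted bias.

For the lower bound, fix $n_0$ such that $12/Y_n\le1/120$ for all $n\ge n_0$. Let $n\ge n_0$ be the largest integer with $N_n\le N$ and $\epsilon H_n\le2^{-30}$. It exists when $N_0$ is large and $\epsilon_0$ is small. Lemmas 7 and 8 give
$$D(N,\epsilon,T_s)=\Omega(Y_nT_s/\epsilon).$$

By maximality, $n+1$ violates one of the two conditions.

- If $N_{n+1}>N$, then $n\ge N-O(\log N)$, so $Y_n\ge e^{-O(N)}N^{N/2}$.
- If $\epsilon H_{n+1}>2^{-30}$, then $Y_{n+1}=\Omega(1/(n^3\epsilon))$. Lemma 2(b) gives $Y_n\ge e^{-O(n)}Y_{n+1}\ge e^{-O(N)}/\epsilon$.

Either case proves the lower bound. Lemma 3 gives the statement about round robin. ∎

### 6.2 Choice of the Bias in Q-BMW Scheduling

The same examples show that the load-independent bias in Theorem 3 is best possible up to a factor $e^{O(N)}$. They also show the cost of a small exponent $\alpha$.

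**Theorem 4.** *There are absolute constants $C$ and $c_1>0$ such that the following hold for unit service rates, Bernoulli arrivals and every $T_s\ge1$.*

*(a) For all large $N$, there is a system with at most $N$ queues and positive slack in which Q-BMW has $\overline Q=\infty$ for every constant bias $\theta\ge C^NN^{-N/2}$.*

*(b) Let $0<\epsilon\le c_1$ and $0<\alpha<1$. In the system of Theorem 1, Q-BMW with $F(\mathbf Q)=\max\{1,(\mathbf 1^T\mathbf Q)^\alpha\}$ has*
$$\overline Q\ge\frac1{256}\Big(\frac{c_1T_s}{\epsilon\log(1/\epsilon)}\Big)^{1/\alpha}.$$

*Proof.* Consider a system as in Lemma 7 with at most $N$ queues, and suppose that $\bar\theta:=1440\gamma N\le1$.

If the bias at time $s_l$ is at least $\bar\theta$, Lemma 1 gives $\tau_l\ge480\gamma\|\mathbf Q(s_l)\|$. That segment contributes at most $\tau_l/16$ to (6). So, along any sequence on which the sample average is bounded,
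$$\sum_{\substack{l:\ s_{l+1}<T\\ \text{bias at }s_l\text{ is below }\bar\theta}}\min\{8\tau_l,30\gamma z_l\}\ge T/16-o(T).\tag{10}$$

(a) Use Lemma 8 with the largest $n$ such that $N_n\le N$, and take $\epsilon=2^{-30}/H_n$. Then $\bar\theta\le C^NN^{-N/2}\le1$ for large $N$. The sum in (10) is empty, so no such sequence exists. The sample average therefore tends to infinity almost surely, and Fatou's lemma gives $\overline Q=\infty$.

(b) Here $\bar\theta=O(\epsilon\log(1/\epsilon))$, which is at most one for small $c_1$. Every segment in (10) starts with total backlog
$$q_l:=\mathbf 1^T\mathbf Q(s_l)>(T_s/\bar\theta)^{1/\alpha}.$$
The backlog is at least $q_l/2$ in at least $\min\{\tau_l,q_l/(2N)\}$ slots of that segment. Since $30\gamma\le4/N$, this number is at least one eighth of the segment's term in (10).

The backlog thus exceeds $\frac12(T_s/\bar\theta)^{1/\alpha}$ in at least $T/128-o(T)$ slots. Taking lower limits and applying Fatou's lemma as in Lemma 7 proves the claim. ∎

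In particular, there is a single system with fixed arrival rates in which the mean backlog of Q-BMW grows at least exponentially in $1/\alpha$.

## 7 Waiting-Time-Based Scheduling

Let $W_i(t)$ be the waiting time of the head-of-line job of queue $i$ under first-in first-out service, with $W_i(t)=0$ for an empty queue. The W-BMW policy of [8] replaces $\mathbf Q$ by $\mathbf W$ in Section 3.2. Its analysis there assumes bounded i.i.d. inter-arrival times. Our lower bound holds within that traffic model.

**Theorem 5.** *Let the arrivals be independent renewal processes with inter-arrival times in $\{2,3\}$ and mean $2/(1-\epsilon)$. With these arrivals, and after decreasing $c_0$, Theorem 1 holds for policies that maximize $\sum_iI_if_i(W_i(t_k))$ at every decision time. In particular, W-BMW with any bias function has $\overline Q=\Omega(T_s/\epsilon^2)$ in that system.*

*Proof.* See Appendix 2, which checks that $\mathbf W/2$ satisfies the estimates used for $\mathbf Q$ in Lemma 7. ∎

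## 8 Conclusion

Under general scheduling constraints, the choice of switching times cannot compensate for always selecting a maximum-weight schedule. With logarithmically many queues, this restriction can raise the mean backlog from nearly $T_s/\epsilon$ to order $T_s/\epsilon^2$. For linear weights, unit service rates and Bernoulli arrivals, a suitably biased Max-Weight policy is worst-case optimal within the class up to a factor $e^{O(N)}$.

We have not settled whether the same separation occurs for pairwise conflict graphs. Logarithmic weights, and weights that change over time, also lie outside our theorems.

## Appendix 1: Proof of Theorem 3

Put $\delta=\frac12(3\sqrt N)^{-N}$. We first treat the case $\theta\le\delta/3$.

**A convex function.** Let $\mathcal V=\{-1,0,1\}^N$. For each linearly independent set $B\subset\mathcal V$, let $P_B$ be the orthogonal projection onto $B^\perp$. Let $\operatorname{vol}(B)$ be the square root of the Gram determinant of $B$, with $\operatorname{vol}(\emptyset)=1$. Integrality and Hadamard's inequality give $1\le\operatorname{vol}(B)\le N^{|B|/2}$. Hence
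$$\delta_B:=\delta\,\frac{(3\sqrt N)^{|B|}}{\operatorname{vol}(B)}\in[\delta,\tfrac12].$$
Define the convex function
$$\Phi(\mathbf y)=\max_B\frac{|P_B\mathbf y|^2}{2(1-\delta_B^2)}.$$
The choice $B=\emptyset$ shows that $2\Phi(\mathbf y)\ge|\mathbf y|^2$.

Every subgradient $\mathbf u\in\partial\Phi(\mathbf y)$ is a convex combination of the vectors $P_B\mathbf y/(1-\delta_B^2)$ over maximizing sets $B$. Thus $\mathbf u^T\mathbf y=2\Phi(\mathbf y)$ and $|\mathbf y|\le|\mathbf u|\le\frac43|\mathbf y|$. We claim that for $\mathbf v\in\mathcal V$,
$$\mathbf v^T\mathbf y\ge-\delta\sqrt N\,|\mathbf y|\quad\Longrightarrow\quad\mathbf v^T\mathbf u\ge0.\tag{11}$$

To prove this, normalize $|\mathbf y|=1$ and let $B$ be a maximizing set. Then $|P_B\mathbf y|^2\ge1-\delta_B^2$, so $|\mathbf y-P_B\mathbf y|\le\delta_B$. Suppose that $\mathbf v^TP_B\mathbf y<0$. The hypothesis of (11) then gives $|\mathbf v^TP_B\mathbf y|\le2\sqrt N\delta_B$.

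Put $h=|P_B\mathbf v|\in(0,\sqrt N]$. The set $B'=B\cup\{\mathbf v\}$ is independent, and $\operatorname{vol}(B')=h\operatorname{vol}(B)$. Therefore
$$\Delta:=\delta_{B'}^2-\delta_B^2\ge\frac{8N\delta_B^2}{h^2},\qquad|P_B\mathbf y|^2-|P_{B'}\mathbf y|^2=\frac{(\mathbf v^TP_B\mathbf y)^2}{h^2}\le\frac{4N\delta_B^2}{h^2}<\Delta .$$
It follows that
$$\frac{|P_{B'}\mathbf y|^2}{1-\delta_{B'}^2}>\frac{|P_B\mathbf y|^2-\Delta}{1-\delta_B^2-\Delta}\ge\frac{|P_B\mathbf y|^2}{1-\delta_B^2},$$
where the last step uses that the final ratio is at least one. This contradicts the choice of $B$. So $\mathbf v^TP_B\mathbf y\ge0$ for every maximizing $B$, which proves (11).

**Smoothing.** With $\kappa=\delta/4$, let
$$V(\mathbf q)=\min_{\mathbf y}\Big\{\Phi(\mathbf y)+\frac{|\mathbf q-\mathbf y|^2}{2\kappa}\Big\}.$$
This is the Moreau envelope of $\Phi$ [11]. It is differentiable with a $(1/\kappa)$-Lipschitz gradient. If $\mathbf y$ is the minimizer, then $\mathbf u:=\nabla V(\mathbf q)=(\mathbf q-\mathbf y)/\kappa$ belongs to $\partial\Phi(\mathbf y)$. Clearly $V\ge0$ and $V(\mathbf 0)=0$.

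The subgradient bounds give $|\mathbf q-\mathbf y|\le\delta|\mathbf y|/3$ and $|\mathbf y|\le|\mathbf q|\le2|\mathbf y|$. Hence $|\mathbf q|/2\le|\mathbf u|\le2|\mathbf q|$. By (11), for $\mathbf v\in\mathcal V$,
$$\mathbf v^T\mathbf q\ge-\tfrac13\delta\sqrt N\,|\mathbf q|\quad\Longrightarrow\quad\mathbf v^T\mathbf u\ge0.\tag{12}$$

**Drift.** Let $\mathbf q=\mathbf Q(t)$. Taking $\mathbf v=\pm\mathbf e_i$ in (12) shows that $\mathbf u\ge\mathbf 0$, and that $u_i=0$ whenever $q_i=0$.

In an ACTIVE slot with schedule $\mathbf I$, we therefore have $\mathbf u^T\hat{\mathbf S}(t)=\mathbf u^T\mathbf I$. The switching rule gives, for every $\mathbf I'\in\mathcal I$,
$$(\mathbf I-\mathbf I')^T\mathbf q\ge-\theta\,\mathbf I^T\mathbf q\ge-\theta\sqrt N\,|\mathbf q| .$$
By (12), $\mathbf I$ maximizes $\mathbf u^T\mathbf I$ over $\mathcal I$. In particular, $\mathbf u^T\mathbf I\ge\|\mathbf u\|\ge\mathbf 1^T\mathbf q/(2N)$. The definition of slack now gives
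$$\mathbf u^T\big(\boldsymbol\lambda-\hat{\mathbf S}(t)\big)\le-\epsilon\,\mathbf u^T\mathbf I\le-\frac\epsilon{2N}\mathbf 1^T\mathbf q .$$

In a SWITCH slot, $\mathbf u^T\boldsymbol\lambda\le2N\|\mathbf q\|$. In either mode, the second-order term in the increment of $V$ is at most $N/(2\kappa)\le N/\theta$. Conditional on the past, the expected increment of $V(\mathbf Q(t))$ is thus at most
$$-\frac\epsilon{2N}\mathbf 1^T\mathbf Q(t)+\frac N\theta+3N\|\mathbf Q(t)\|\,\mathbb 1\{t\text{ is a SWITCH slot}\}.\tag{13}$$

In the other case, $\theta\le\epsilon/2$, take $V(\mathbf q)=|\mathbf q|^2/2$ instead. Let $W^*\ge\mathbf 1^T\mathbf q/N$ be the maximum weight. In an ACTIVE slot,
$$\mathbf q^T\big(\boldsymbol\lambda-\hat{\mathbf S}(t)\big)\le(1-\epsilon)W^*-\frac{W^*}{1+\theta}\le-\frac{\epsilon W^*}2 .$$
The bounds for SWITCH slots and for the second-order term remain valid. So (13) holds in both cases.

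**Summation.** In both cases $\theta\le1$. Apply Lemma 1 to each interval that ends before $T$, and use $\|\mathbf Q(t_k)\|\le T$ for the last one. This gives
$$\sum_{t_k<T}\|\mathbf Q(t_k)\|\le3NT/\theta+T .$$
Each interval has at most $T_s$ SWITCH slots, and in them $\|\mathbf Q(t)\|\le\|\mathbf Q(t_k)\|+T_s$. Therefore, on every sample path,
$$\sum_{\substack{t<T\\ \text{SWITCH}}}\|\mathbf Q(t)\|\le T_s\Big(\frac{3NT}\theta+T\Big)+T_sT\le\frac{5NT_sT}\theta .$$
Sum (13) over $t<T$ and take expectations. Since $V\ge0$ and $V(\mathbf Q(0))=0$,
$$\frac\epsilon{2N}\cdot\frac1T\sum_{t<T}\mathbb E\big[\mathbf 1^T\mathbf Q(t)\big]\le\frac N\theta+\frac{15N^2T_s}\theta\le\frac{16N^2T_s}\theta.\qquad∎$$

## Appendix 2: Proof of Theorem 5

Use the schedules of Theorem 1. The arrival rates are unchanged, so the slack is still $\epsilon$. Let $a_i(k)$ be the arrival slot of job $k$ at queue $i$, with $a_i(0)=0$. Each gap $a_i(k+1)-a_i(k)$ equals $3$ with probability $2\epsilon/(1-\epsilon)$ and equals $2$ otherwise.

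**Lower bound.** Let $\varphi_i(t)$ count the departures from queue $i$ before slot $t$, and put
$$\widetilde W_i(t)=t-a_i(\varphi_i(t)+1).$$
Then $W_i=\max\{\widetilde W_i,0\}$, $\widetilde W_i\ge-3$ and $W_i\le3Q_i$. Moreover,
$$\widetilde W_i(t+1)-\widetilde W_i(t)=1-2\hat S_i(t)-b_i(t),\tag{14}$$
where $b_i(t)$ indicates that a job departs in slot $t$ and is followed by a gap of length $3$. By the law of large numbers, $\sum_i\sum_{t<T}b_i(t)\le N\epsilon T+o(T)$.

Set $\mathbf Z=\mathbf W/2$. The policy applies the functions $z\mapsto f_i(2z)$ to $\mathbf Z$. These are weights of order $a$, so Lemma 4 gives the same rigidity as before.

We follow the proof of Lemma 7. Estimate (8) and Step 1 use only the queue dynamics and the law of large numbers, so they still hold. The process $\mathbf Z$ changes by at most one per slot in each coordinate, and $\|\mathbf Z\|\le\frac32\|\mathbf Q\|$. In particular, $\mathbf Z$ also satisfies (8).

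Define $\boldsymbol\eta_l$ with $\mathbf Z$ in place of $\mathbf Q$. By (14),
$$\|\boldsymbol\eta_l\|\le\frac32+\#\{\text{unclean slots in segment }l\}+\frac12\sum_i\sum_{s_l\le t<s_{l+1}}b_i(t).$$
The sum over $l$ is at most $\frac12(3+H+N)\epsilon T+o(T)$, so the final bound in (9) holds.

Steps 3 and 4 now apply to $\mathbf Z$ and bound the time average of $\|\mathbf Z\|$ from below. Since $\mathbf 1^T\mathbf Q\ge\frac23\|\mathbf Z\|$, we obtain (7) with an extra factor $2/3$.

**Round robin.** Inequality (2) holds for these arrivals as well. If job $k\ge1$ is the last to arrive at queue $i$ before $t$, the maximum in (2) is at most $1+X_k$, where
$$X_k=\max_{1\le k'\le k}\big\{k-k'-r\,(a_i(k)-a_i(k'))\big\}.$$
This is the maximum of a random walk with step mean $1-r/\lambda\le-\epsilon/2$ and step variance at most one. Kingman's bound gives $\mathbb E[X_k]\le1/\epsilon$. For $t<T$ only indices $k\le T$ occur, and each accounts for at most three values of $t$. Averaging (2) over time gives $\overline Q=O(NT_s/\epsilon)$. ∎

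## References

[1] N. Alon and V. H. Vu. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79(1):133–160, 1997.

[2] M. Armony and N. Bambos. Queueing dynamics and maximal throughput scheduling in switched processing systems. *Queueing Systems*, 44(3):209–252, 2003.

[3] G. Celik, S. C. Borst, P. A. Whiting, and E. Modiano. Dynamic scheduling with reconfiguration delays. *Queueing Systems*, 83(1–2):87–129, 2016.

[4] C. W. Chan, M. Armony, and N. Bambos. Maximum weight matching with hysteresis in overloaded queues with setups. *Queueing Systems*, 82(3–4):315–351, 2016.

[5] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35(1):31–62, 1991.

[6] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 72(3–4):311–359, 2012.

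[7] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7(3):484–492, 1994.

[8] P.-C. Hsieh, I-H. Hou, and X. Liu. Delay-optimal scheduling for queueing systems with switching overhead. arXiv:1701.03831, 2017.

[9] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49(3–4):315–324, 1962.

[10] S. Lim, K. Jung, and M. Andrews. Stability of the Max-Weight protocol in adversarial wireless networks. arXiv:1201.3066, 2012.

[11] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

[12] A. Sharifnassab, J. N. Tsitsiklis, and S. J. Golestani. Fluctuation bounds for the Max-Weight policy, with applications to state space collapse. arXiv:1810.09180, 2018.

[13] L. Tassiulas and A. Ephremides. Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks. *IEEE Transactions on Automatic Control*, 37(12):1936–1948, 1992.

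[14] C.-H. Wang and T. Javidi. Adaptive policies for scheduling with reconfiguration delay: an end-to-end solution for all-optical data centers. arXiv:1511.03417, 2015.

[15] C.-H. Wang, S. T. Maguluri, and T. Javidi. Heavy traffic queue length behavior in switches with reconfiguration delay. arXiv:1701.05598, 2017.
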